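# Recovering a Directed Network from the Sample Covariance Matrix of a Vector Autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NIRVAR procedure of Martin et al. (2024) finds the groups in a network vector autoregression from the lag-zero sample covariance matrix $S$. We ask how much of the network itself can be recovered from $S$. Although $S$ ignores the order of the observations, it determines every edge together with its direction. For $N$ series, $T$ time points and degrees of order $d\in[\log^2N,N^{1/2-\varepsilon}]$, recovery is possible if and only if $\min\{T,(N+T)/d\}$ is at least of order $d^2\log N$. When $d^3\log N=o(N)$, the threshold for $S$ equals the threshold for the whole trajectory, including the constant. Once $d^3\log N\gg N$, the required length is larger by a factor of order $d$. In the sparse regime the information comes from the sampling error of $S$: independent observations with the same covariance would require a sample larger by a factor of order at least $d$. The results are information-theoretic, and our estimators use exhaustive search.

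## 1 Introduction

Large panels of time series are often summarised by their sample covariance matrix $S=T^{-1}\sum_tX_tX_t'$. In the Network Informed Restricted Vector Autoregression (NIRVAR) of Martin et al. (2024), the coefficient matrix $\Phi$ is a weighted adjacency matrix of an unobserved directed block model, and the restrictions on $\Phi$ are chosen from $S$ alone. Their Proposition 4.1 justifies this choice for symmetric $\Phi$, where the population covariance $\Gamma$ has the same eigenvectors as $\Phi$. They conclude that lagged covariances are not needed to find the blocks in that case, and note that the argument does not extend to directed graphs.

This paper asks what is lost, in the directed model, by keeping only $S$. One might expect to lose a great deal, since $S$ is unchanged when the observations are shuffled. For the purpose of recovering a sparse graph, however, nothing is lost to first order.

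The following heuristic explains why. Suppose that every edge has weight $w\asymp1/d$. If $j\to i$ and $c\to a$ are edges, then $X_{i,t}X_{a,t}$ contains the term $w^2X_{j,t-1}X_{c,t-1}$. The sampling errors of $S_{ia}$ and $S_{jc}$ therefore have correlation about $w^2$, however large $T$ is. Pooling over the roughly $Nd$ edges $c\to a$ gives evidence about the single edge $j\to i$, with squared signal-to-noise ratio $w^4Nd\asymp N/d^3$. The mean of $S$ supplies a further $T/d^3$. The total cannot exceed the information in the trajectory, which is of order $T/d^2$. This suggests the effective sample size
$$T_{\rm eff}=\min\{T,\ (N+T)/d\}. \tag{1.1}$$

Theorem 5.1 shows that the graph can be recovered from $S$ exactly when $T_{\rm eff}$ is at least of order $d^2\log N$. For $d=N^\alpha$, the shortest sufficient series thus has length
$$T\asymp\begin{cases}N^{2\alpha}\log N,&0<\alpha<1/3,\\ N^{3\alpha}\log N,&1/3\le\alpha<1/2.\end{cases}$$
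The exponent jumps from $2/3$ to $1$ at $\alpha=1/3$. Below the jump, Theorem 5.3 gives the exact constant and shows that access to the whole trajectory does not improve it.

Section 2 collects background, and Section 3 specifies the model. Section 4 constructs the estimators, whose properties are stated in Section 5. All proofs are in the supplementary material.

### 1.1 Related literature

Martin et al. (2026) prove that spectral clustering of $S$ recovers the blocks of a NIRVAR model, with exact recovery for $T\gtrsim N^2\log^2N$ in the undirected case. Their method is efficient, treats $S-\Gamma$ as noise, and does not aim at the edges. Methods that do estimate the edges regress on lagged values (Bento et al., 2010; Basu and Michailidis, 2015).

The literature on Lyapunov models studies what the stationary law says about the dynamics (Young et al., 2019; Dettling et al., 2023; Recke et al., 2026). Without structural restrictions, the stationary covariance does not identify direction (see, for example, Bhandari, 2026). Huang and Schneider (2009) learn linear dynamics from unordered observations, which are more informative than $S$. The effect studied here does not arise in independent draws from the stationary law, as Theorem 5.1(c) shows.

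The closest mathematical relative is the matching of correlated Gaussian matrices (Wu et al., 2022), especially its Gram matrix version. Niu et al. (2026) show that two sets of $n$ vectors in $\mathbb R^T$, with correlation $w$ after an unknown rotation, can be matched when $w^2\gtrsim\max\{\log n/T,\sqrt{\log n/n}\}$. For $T\le N$ our sufficient condition has this form, with $n$ replaced by the number of edges. Here there is only one Gram matrix, its rows are dependent, and the unknown is a graph rather than a permutation. We also prove a matching converse for every $T$.

## 2 Background and notation

We use three standard facts about a standard Gaussian vector $g$ (Boucheron et al., 2013; Janson, 1997). First, if $q=g'Mg$ with $M$ symmetric, then for $x>0$ and $p\ge2$,
$$\mathbb P\big(|q-\mathbb Eq|>2\|M\|_F\sqrt x+2\|M\|x\big)\le2e^{-x},\qquad \|q-\mathbb Eq\|_{L^p}\lesssim\sqrt p\|M\|_F+p\|M\|. \tag{2.1}$$
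If $\|M\|\le1/4$, then also
$$\log\mathbb Ee^{q-\mathbb Eq}=\tfrac12\operatorname{var}(q)\{1+O(\|M\|)\}. \tag{2.2}$$
For a centred Gaussian vector whose covariance has norm at most $v$, (2.1) holds with both norms of $M$ multiplied by $v$. Second, by Gaussian isoperimetry, for $x\ge1$ the vector $g$ lies within distance $C\sqrt x$ of any given set of probability at least $1/4$, except with probability $e^{-x}$. Third, by hypercontractivity, polynomials $f$ of degree at most four satisfy $\|f(g)\|_{L^4}\le9\|f(g)\|_{L^2}$.

Consider the stationary process $X_t=\Phi X_{t-1}+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,I_N)$ and $\|\Phi\|\le r<1$. Its autocovariances are
$$\Gamma_h=\mathbb EX_{t+h}X_t'=\sum_{l\ge0}\Phi^{h+l}(\Phi')^l\quad(h\ge0),\qquad\Gamma_{-h}=\Gamma_h'. \tag{2.3}$$
Write $\Gamma=\Gamma_0$ and $\Lambda_h=\Gamma_h-\mathbb 1\{h=0\}I$. Let $X=(X_1,\dots,X_T)\in\mathbb R^{N\times T}$ have rows $x_1',\dots,x_N'$, so that $S=XX'/T$. Let $L_h$ be the $T\times T$ matrix with entries $(L_h)_{st}=\mathbb 1\{s-t=h\}$, and let $L=L_1$ be the lag operator. Then
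$$\mathbb Ex_ix_j'=\sum_h(\Gamma_h)_{ij}L_h,\qquad\mathbb EX'MX=\sum_h\langle M,\Gamma_h\rangle L_h. \tag{2.4}$$

The spectral density shows that the eigenvalues of $\operatorname{cov}(\operatorname{vec}X)$ lie in $[(1+r)^{-2},(1-r)^{-2}]$. Applying (2.1) on nets of the unit spheres therefore gives, for any fixed $M$ and with probability tending to one as $N,T\to\infty$,
$$\begin{gathered}\|X\|\lesssim\sqrt{N+T},\qquad \|S-\Gamma\|\lesssim\sqrt{N/T}+N/T,\\ \|X'MX-\mathbb EX'MX\|\lesssim\sqrt T\|M\|_F+T\|M\|.\end{gathered} \tag{2.5}$$

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\langle M_1,M_2\rangle=\operatorname{tr}(M_1'M_2)$, and $|M|_0$ for the number of non-zero entries. The fluctuation of a random variable is $[Z]_p=\|Z-\mathbb EZ\|_{L^p}$. Limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one. Implied constants depend only on the fixed parameters $\beta,\rho,\varepsilon$ below, and all bounds are uniform over the graphs considered. The letter $d$ denotes a degree, not an embedding dimension.

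## 3 Model

**Definition 3.1 (NIRVAR with a common weight).** Fix $\beta,\rho\in(0,1)$ and $\varepsilon\in(0,1/2)$. Let $P$ be a symmetric $N\times N$ matrix with largest eigenvalue $d$, such that
$$\beta d/N\le P_{ij}\le d/(\beta N),\qquad\log^2N\le d\le N^{1/2-\varepsilon}.$$
Let $A_{ii}=1$, and let $A_{ij}\sim\text{Bernoulli}(P_{ij})$ independently over ordered pairs $i\ne j$. Given $A$, the data follow the stationary Gaussian autoregression with identity innovation covariance and $\Phi=wA$, where $w=\rho/d$. If $\Phi$ is unstable, an event of vanishing probability, set $X=0$.

**Remark 1.** Given the latent positions, this covers the directed block models and random dot product graphs of Martin et al. (2024) with comparable edge probabilities and degrees in the stated range. The weight is normalised as in their Section 6.3. Our estimators know $T,d,\beta,\rho,\varepsilon$ but not $P$. The lower bounds hold even if $P$ is known.

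Put $r=(1+\rho)/2$. The estimators search over the following class.

**Definition 3.2 (Regular graphs).** Given constants $C_0$ and $\delta_0$, let $\mathcal G$ be the set of binary matrices $A$ with unit diagonal such that both $A$ and $A'$ satisfy these conditions.

- **(G1)** The column sums lie in $[\beta d/2,2d/\beta]$, and $w\|A\|\le r-w$. Every product of $n$ factors from $\{wA,wA'\}$ has row sums at most $\beta^{-2}r^n$.
- **(G2)** For some matrix $P_A$ with entries in $[0,d/(\beta N)]$, the matrix $\tilde A=A-P_A$ has norm at most $C_0\sqrt d$. We fix one such $P_A$ for each $A$.
- **(G3)** All entries of $A^2$, and all off-diagonal entries of $AA'$, are at most $C_0$.
- **(G4)** If $A_{ij}=0$, then $(AA'A)_{ij}\le\delta_0d/2$.
- **(G5)** For every vertex set $J$ with $|J|\le2d/\beta$, the counts $n_j=\sum_{i\in J}A_{ij}$ satisfy $\sum_{j:\,n_j\le\delta_0d}n_j(n_j-1)\le\beta^2d^2/8$.

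**Proposition 3.3.** *For suitable $C_0$ and $\delta_0$, we have $A\in\mathcal G$ with high probability. For every $A\in\mathcal G$, the row and column sums of $\Gamma_h$ are $O(r^{|h|})$, the entries of $\Lambda_h$ are $O(r^{|h|}/d)$, and the rows of $\Lambda_0$ have norm $O(1/d)$. For $i\ne j$,*
$$(\Gamma_h)_{ij}=wA_{ij}\mathbb 1\{h=1\}+wA_{ji}\mathbb 1\{h=-1\}+O(r^{|h|}d^{-3/2}). \tag{3.1}$$

## 4 Estimation

For distinct $A,B\in\mathcal G$, define
$$D=A-B,\qquad k=\|D\|_F^2,\qquad k_*=\min_\Pi\|A-B\Pi\|_F^2,$$
where $\Pi$ ranges over permutation matrices. We write $\Gamma^A$ and $\mathbb E_A$ for the covariance and expectation when the graph is $A$.

### 4.1 The mean of the sample covariance

To leading order, $\Gamma^A-I$ equals $w^2AA'$, which is unchanged by permuting the columns of $A$. The relevant distance for the mean is therefore $k_*$.

**Proposition 4.1.** *We have $k_*\ge\langle A,B'\rangle-C_0N$. If $k_*\ge k/d$, then $\|\Gamma^A-\Gamma^B\|_F^2\gtrsim k_*/d^3$.*

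### 4.2 The fluctuations of the sample covariance

Name the two graphs so that $D$ has $k_+\ge k/2$ entries equal to $+1$. Let $V$ be $\tilde A$ with its diagonal set to zero. Let $U$ be $\tilde A-\tilde B$ with every row and column in which $D$ vanishes set to zero. For a symmetric matrix $R$, define
$$W(R)=\langle U,RVR\rangle.$$
This statistic carries out the pooling described in the introduction.

**Proposition 4.2.** *Suppose that $T\to\infty$ and $\langle A,B'\rangle\le\frac23|A|_0$. Then the means $\mu_F=\mathbb E_FW(S-\Gamma^F)$ satisfy*
$$\min(\mu_A,\mu_{A'})-\max(\mu_B,\mu_{B'})\gtrsim\frac{kN}{dT}.$$

Our first estimator compares candidates in pairs, using $W$ or a linear statistic, and returns the candidate that wins every comparison. This way of building estimators from tests is classical (Birgé, 1983). The tests are specified in Section S1.4.

### 4.3 Reconstructing the lag operator

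A second estimator attains the sharp constant. When $T<N$, the matrix $S$ determines $X$ up to a rotation of $\mathbb R^T$. The lagged products $x_i'Lx_j$ could be computed if the position of $L$ in the rotated frame were known. We estimate that position from a small set of series, by searching for a contraction $H$ that makes many of the products $x_i'Hx_j$ large. We then threshold these products on the remaining series. The details are in Section S1.7.

## 5 Asymptotic properties

**Theorem 5.1.** *Under Definition 3.1, there are constants $c_*,C_*>0$ such that the following hold, with $T_{\rm eff}$ as in (1.1).*

*(a) If $T_{\rm eff}\ge C_*d^2\log N$, some estimator $\hat A(S)$ equals $A$ with high probability.*

*(b) If $T_{\rm eff}\le c_*d^2\log N$, every binary estimator $\hat A(S)$ with $|\hat A|_0=O(Nd)$ satisfies $\mathbb E\langle\hat A,A\rangle=o(Nd)$.*

*(c) If the columns of $X$ are instead independent draws from $\mathcal N(0,\Gamma^A)$, the conclusion of (b) holds whenever $T\le c_*d^3\log N$.*

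The graph has order $Nd$ edges, so (b) rules out finding any fixed fraction of them, and in particular rules out exact recovery. Its proof rests on a bound for the score of $S$, which is the conditional expectation of the score of $X$.

**Proposition 5.2.** *Suppose that $\|\Phi\|\le r$, that the rows and columns of $\Phi$ have norm $O(d^{-1/2})$, and that $|\operatorname{tr}\Phi|\lesssim N/d$. Let $\dot\ell$ be the derivative of the log-density of $X$ with respect to $\Phi_{ij}$, where $i\ne j$. Then, for $2\le p\le\log N$,*
$$\|\mathbb E(\dot\ell\mid S)\|_{L^p}\lesssim\sqrt{p\,T_{\rm eff}}+p.$$

In particular, the Fisher information in $S$ about one coefficient is $O(T_{\rm eff})$, whereas that in $X$ is of order $T$. This proposition does not require equal weights.

For the final result, put
$$s_0=2\sqrt{\log N},\qquad s_1=\sqrt{2\log(Nd)},\qquad T^*=\frac{d^2}{\rho^2}(s_0+s_1)^2.$$

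**Theorem 5.3.** *Suppose also that $d^3\log N=o(N)$, and fix $\eta\in(0,1)$.*

*(a) If $T\ge(1+\eta)T^*$, some estimator based on $S$ alone equals $A$ with high probability.*

*(b) If $T\le(1-\eta)T^*$, every estimator based on the whole trajectory $X$ differs from $A$ with high probability.*

The form of $T^*$ is familiar from support recovery in Gaussian noise (Butucea et al., 2018). The content of the theorem is that this threshold can be reached without observing any lagged product.

## 6 Discussion

Serial dependence is usually treated as a source of error in covariance estimation. In a sparse network autoregression, that error records the lagged dynamics well enough for $S$ to match the trajectory in recovering the graph. This equivalence ends when $d$ reaches order $(N/\log N)^{1/3}$.

We have assumed Gaussian innovations of known variance and a known common weight. We have not determined the sharp constant when $d^3\log N\gtrsim N$, or treated degrees of order $\sqrt N$ and above. We also do not know whether the length $d^2\log N$ can be attained from $S$ in polynomial time.

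## References

Barankin, E. W. (1949). Locally best unbiased estimates. *Ann. Math. Statist.* 20.

Bartlett, M. S. (1946). On the theoretical specification and sampling properties of autocorrelated time-series. *J. R. Statist. Soc. Suppl.* 8.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Bento, J., Ibrahimi, M. and Montanari, A. (2010). Learning networks of stochastic differential equations. *NeurIPS*.

Bhandari, A. (2026). Measuring the arrow of time. arXiv:2608.13431.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. verw. Gebiete* 65.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Butucea, C., Ndaoud, M., Stepanova, N. A. and Tsybakov, A. B. (2018). Variable selection with Hamming loss. *Ann. Statist.* 46.

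Dettling, P., Homs, R., Améndola, C., Drton, M. and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* 44.

Huang, T.-K. and Schneider, J. (2009). Learning linear dynamical systems without sequence information. *ICML*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Lei, J. and Rinaldo, A. (2015). Consistency of spectral clustering in stochastic block models. *Ann. Statist.* 43.

Martin, B., Sanna Passino, F., Cucuringu, M. and Luati, A. (2024). NIRVAR: Network informed restricted vector autoregression. arXiv:2407.13314.

Martin, B., Agterberg, J., Cucuringu, M., Luati, A. and Sanna Passino, F. (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

Niu, X., Schramm, T. and Xu, J. (2026). High-dimensional Procrustes matching via tree counts. arXiv:2607.08538.

Recke, C. O. et al. (2026). Identifiability in graphical discrete Lyapunov models. arXiv:2601.21818.

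Wu, Y., Xu, J. and Yu, S. H. (2022). Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inform. Theory* 68.

Young, W. C., Yeung, K. Y. and Raftery, A. E. (2019). Identifying dynamical time series model parameters from equilibrium samples, with application to gene regulatory networks. *Statist. Modelling* 19.

---

# SUPPLEMENTARY MATERIAL

## S1 Theory

### S1.1 Proof of Proposition 3.3

Since $A'$ has the same law as $A$, it suffices to check (G1)–(G5) for $A$.

**(G1).** The Perron vector $u$ of $P$ satisfies $u_i/u_j\le\beta^{-2}$. Since $d\gg\log N$, Bernstein's inequality gives the degree bounds, and also $Au,\,A'u\le(1+o(1))du$ entrywise. The Schur test then gives $w\|A\|\le\rho+o(1)$. A product of $n$ factors maps $u$ to a vector at most $r^nu$, which bounds its row sums.

**(G2).** Theorem 5.2 of Lei and Rinaldo (2015) states that, for a graph on $n$ vertices with independent edges of probability at most $s/n$, where $s\ge\log n$, the centred adjacency matrix has norm $O(\sqrt s)$ with high probability. Apply it to the bipartite graph defined by $A-I$, and take $P_A=P$.

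**(G3).** Apart from at most two terms involving loops, each entry is a sum of independent Bernoulli variables with total mean $O(N^{-2\varepsilon})$. Such a sum reaches $m$ with probability at most $(CN^{-2\varepsilon})^m$. Take $m$ to be a large constant.

**(G4).** Condition on row $i$ and column $j$, with $A_{ij}=0$ and with both sums $O(d)$. In $\sum_{l,m}A_{il}A_{ml}A_{mj}$, the terms with $l=m$ add up to $(A^2)_{ij}$. The others are independent Bernoulli variables with total mean $O(d^3/N)=o(d)$. Their sum exceeds $\delta_0d/4$ with probability at most $e^{-cd}$.

**(G5).** Let $n_j^\circ$ be $n_j$ without the loop. The loops contribute at most $2\delta_0d|J|$ to the sum. The $n_j^\circ$ are independent, and $\mathbb P(n_j^\circ=n)\le\nu^n$, where $\nu=2d^2/(\beta^2N)$. Put
$$\xi_j=n_j^\circ(n_j^\circ-1)\mathbb 1\{n_j^\circ\le\delta_0d\},\qquad\lambda=\frac{\varepsilon\log N}{\delta_0d}.$$
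Then
$$\mathbb Ee^{\lambda\xi_j}-1\le\lambda\sum_{n\ge2}n^2N^{\varepsilon(n-1)}\nu^n\lesssim\lambda N^\varepsilon\nu^2=o(\lambda d^2/N).$$
Markov's inequality and a union bound over at most $(N+1)^{2d/\beta}$ sets give $\sum_j\xi_j\le o(d^2)+3\delta_0d^2/(\beta\varepsilon)$ for all $J$. A small $\delta_0$ yields (G5).

**Autocovariances.** By (G1) and (G3), a product of two factors from $\{\Phi,\Phi'\}$ has off-diagonal entries $O(d^{-2})$, diagonal entries $O(d^{-1})$, and rows and columns of norm $O(d^{-1})$. A single factor has rows of norm $O(d^{-1/2})$. By Cauchy–Schwarz, a product of $n\ge3$ factors therefore has entries $O(r^nd^{-3/2})$. Summing these bounds, and the row sums in (G1), over the series (2.3) proves the remaining claims. ∎

### S1.2 Proof of Proposition 4.1

We identify a row or column with its support. By (G3), row $j$ of $A$ meets each column of $A$ in at most $C_0$ points. Column $j$ of $B$ thus differs from every column of $A$ in at least $\sum_iA_{ji}B_{ij}-C_0$ places. Summing over $j$ gives the first claim.

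Let $m=|AA'-BB'|_0$. We show that $m\gtrsim dk_*$.

For a column $a$ of $A$, let $\sigma(a)=\min_b|a\setminus b|$, where $b$ ranges over the columns of $B$. Let $u(a)$ count the ordered pairs of distinct points of $a$ that lie in no common column of $B$. There are two cases.

- If $|a\cap b|\le\delta_0d$ for every $b$, then (G5) gives $u(a)\gtrsim d^2$.
- If $|a\cap b|>\delta_0d$ for some $b$, then by (G4) each point of $a\setminus b$ shares a column of $B$ with at most $\delta_0d/2$ points of $b$. Hence $u(a)\ge|a\setminus b|\,\delta_0d/2$.

In both cases $u(a)\gtrsim d\,\sigma(a)$. Each pair lies in at most $C_0$ columns of $A$. Defining $\sigma(b)$ symmetrically, we obtain $m\gtrsim d\sigma$, where $\sigma=\sum_a\sigma(a)+\sum_b\sigma(b)$.

Call a column *close* if its value $\sigma(\cdot)$ is below $\beta d/8$. Only $O(\sigma/d)$ columns are not close. Let $a$ be close with minimiser $b$, so that $|a\cap b|>3\beta d/8$. If $b$ is also close, its minimiser meets $a$ in more than $\beta d/4$ points, and so equals $a$ by (G3). Match all such pairs, each at cost $\sigma(a)+\sigma(b)$.

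Distinct columns of $A$ share at most $C_0$ points, so each $b$ is the minimiser of $O(1)$ close columns. Hence $O(\sigma/d)$ columns remain unmatched. Matching them arbitrarily costs $O(d)$ each. Thus $k_*\lesssim\sigma$, and $m\gtrsim dk_*$.

Now put $G=\Gamma^A-\Gamma^B$ and $\Lambda=\Gamma^A-I=w^2A\Gamma^AA'$. Subtracting the two Lyapunov equations gives
$$G-w^2BGB'=w^2\{AA'-BB'+D\Lambda A'+B\Lambda D'\}.$$
In $\Lambda A'=w^2A\Gamma^AA'A'$, substitute $A=\tilde A+P_A$ three times. The term without $P_A$ has operator norm $O(d^{-1/2})$. The other terms have entries $O(d/N)$, because $\tilde A$ and $P_A$ have absolute row and column sums $O(d)$, while those of $\Gamma^A$ are $O(1)$. The same decomposition applies to $B\Lambda$.

Consequently $D\Lambda A'+B\Lambda D'$ is the sum of a matrix of Frobenius norm $O(\sqrt{k/d})$ and a matrix with entries $O(d^2/N)=o(1)$. The $m$ non-zero entries of $AA'-BB'$ are integers. When $k/d\le k_*$, it follows that
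$$2\|G\|_F\ge w^2\big\{\tfrac12\sqrt m-O(\sqrt{k/d})\big\}\gtrsim w^2\sqrt{dk_*}.\qquad∎$$

### S1.3 Proof of Proposition 4.2

The matrix $U-D$ has entries $O(d/N)$, and is supported on at most $\min(k,N)$ rows and at most $\min(k,N)$ columns. Together with (G2), this gives
$$\|U\|+\|V\|\lesssim\sqrt d,\qquad\|U\|_F^2\lesssim k,\qquad\|V\|_F^2\lesssim Nd. \tag{S.1}$$
It also gives, for any $M$ with absolute row sums at most $s$,
$$|\langle U-D,M\rangle|\lesssim skd/N. \tag{S.2}$$

Let the data come from $F\in\{A,A',B,B'\}$. Isserlis' theorem, as in the formula of Bartlett (1946), yields
$$T\mu_F=\sum_{|h|<T}\Big(1-\frac{|h|}T\Big)\big\{\langle U,\Gamma_h\rangle\langle V,\Gamma_h\rangle+\langle U,\Gamma_hV'\Gamma_h\rangle\big\}.$$
The matrix $\Gamma_hV'\Gamma_h$ has entries $O(r^{2|h|})$ and absolute row sums $O(dr^{2|h|})$. By (S.2), the second terms add up to $O(k)$. Since $D$ and $V$ have zero diagonal and $d^2=o(N)$, Proposition 3.3 and (S.2) give
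$$\begin{aligned}\langle U,\Gamma_h\rangle&=w\langle D,F\rangle\mathbb 1\{h=1\}+w\langle D,F'\rangle\mathbb 1\{h=-1\}+o(k/d)\,r^{|h|},\\ \langle V,\Gamma_h\rangle&=w\langle A,F\rangle\mathbb 1\{h=1\}+w\langle A,F'\rangle\mathbb 1\{h=-1\}+o(N)\,r^{|h|}.\end{aligned} \tag{S.3}$$
Therefore
$$T\mu_F=w^2\{\langle D,F\rangle\langle A,F\rangle+\langle D,F'\rangle\langle A,F'\rangle\}+o(kN/d).$$

The expression in braces is unchanged by transposing $F$. For $F=A$ it is at least $k_+|A|_0-C_0kN$, because $\langle A,A'\rangle=\operatorname{tr}A^2\le C_0N$. For $F=B$ it is at most $\frac23k_+|A|_0$, because $\langle D,B\rangle\le0$ and $\langle D,B'\rangle\le k_+$. The claim follows from $w^2k_+|A|_0\asymp kN/d$. ∎

### S1.4 Proof of Theorem 5.1(a)

We need concentration on a single event $\Omega$ that is shared by all the tests.

**Lemma S.1.** *There are constants $c_0,C_1>0$ with the following property. Let $f$ be a polynomial of degree at most four in $X$, let $x\ge\log N$, and let $\Omega$ and $\mathcal T$ be sets of probability at least $1-c_0$. Suppose that $|f(X)-f(Y)|\le\kappa$ whenever $X\in\Omega$, $Y\in\mathcal T$ and $\|X-Y\|_F\le C_1\sqrt x$. Then, for large $N$,*
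$$\mathbb P\big(X\in\Omega,\ |f-\mathbb Ef|>3\kappa\big)\le2e^{-x}.$$

*Proof.* Let $m$ be a median of $f$. Isoperimetry, applied to $\mathcal T\cap\{f\le m\}$ and $\mathcal T\cap\{f\ge m\}$, gives $\mathbb P(X\in\Omega,|f-m|>\kappa)\le2e^{-x}$. In particular, $\mathbb P(|f-m|>\kappa)\le c_0+2/N$. By hypercontractivity and the Paley–Zygmund inequality, $|f-m|\ge\frac12\|f-m\|_{L^2}$ with probability at least an absolute constant. For small $c_0$ this forces $|\mathbb Ef-m|\le\|f-m\|_{L^2}\le2\kappa$. ∎

We condition on the true graph, assumed to lie in $\mathcal G$. No implied constant below depends on $C_*$.

**Case 1: $T\le N$.** Here $T\ge C_*d^2\log N$ and $2N\ge C_*d^3\log N$. We first recover the graph up to transposition.

Given two distinct classes $\{A,A'\}$ and $\{B,B'\}$, choose representatives that minimise $k$. Then $\langle A,B'\rangle\le\langle A,B\rangle$. Since also $\langle A,B+B'\rangle\le|A|_0+C_0N$, Proposition 4.2 applies. The test compares $W(S-I)$ with the midpoint of the gap in that proposition.

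Let the data come from $F\in\{A,A',B,B'\}$. The statistic has mean $\mu_F+\langle U,\Lambda_0V\Lambda_0\rangle$. The matrix $\Lambda_0V\Lambda_0$ has entries $O(d^{-3/2})$ and absolute row sums $O(d)$. By (S.2), the extra term is $O(kd^{-3/2}+kd^2/N)=o(k/d)$. This is negligible compared with the gap, since $T\le N$.

For the deviations, write
$$T^2W(S-I)=\langle X'UX,X'VX\rangle-T\langle UV'+V'U,XX'\rangle+\text{constant}. \tag{S.4}$$
Take $x=3k\log N$ and $\Omega=\{\|X\|\le C\sqrt N\}$. Let $\mathcal T$ consist of those $Y\in\Omega$ for which
$$\begin{gathered}\|UY\|_F+\|U'Y\|_F\lesssim\sqrt{kT},\qquad\|Y'UY\|_F\lesssim T\sqrt k+\sqrt T\,k/d,\\ \|Y'VY\|\lesssim\sqrt{TNd}+N.\end{gathered}$$
With large implied constants, $\mathbb P(\mathcal T)\ge1-c_0$. Indeed, by (2.4) and (S.3), the means of $Y'UY$ and $Y'VY$ have operator norms $O(k/d)$ and $O(N)$. Each entry of $Y'UY$ has variance $O(k)$. The first two bounds now follow from Markov's inequality, and the third from (2.5).

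Let $X\in\Omega$ and $Y\in\mathcal T$, and suppose that $\Xi=X-Y$ satisfies $\|\Xi\|_F^2\lesssim k\log N$. Put $\Delta_M=X'MX-Y'MY$. By (S.1), both $\|\Delta_U\|_F$ and $\|\Delta_V\|_F$ are $O(\sqrt{kNd\log N})$. The change in the first term of (S.4) is the sum of three inner products, which satisfy
$$\begin{aligned}|\langle\Delta_U,\Delta_V\rangle|&\lesssim kNd\log N,\\ |\langle Y'UY,\Delta_V\rangle|&\lesssim kT\sqrt{Nd\log N}+kN\sqrt{T\log N},\\ |\langle\Delta_U,Y'VY\rangle|&\lesssim\big(\|\Xi\|_F\sqrt{kT}+\|\Xi\|_F^2\sqrt d\big)\big(\sqrt{TNd}+N\big).\end{aligned}$$
The second line uses $k\lesssim Nd$, and the third uses $\Delta_U=\Xi'UY+Y'U\Xi+\Xi'U\Xi$. The second term of (S.4) changes by $O(T\sqrt{kd}\sqrt N\|\Xi\|_F)$.

Adding these bounds and using $T\le N$, we find that $W(S-I)$ changes by at most a constant times
$$\frac{kN}{dT}\left\{\frac{d^2\log N}T+\sqrt{\frac{d^2\log N}T}+\sqrt{\frac{d^3\log N}N}\right\}\lesssim C_*^{-1/2}\,\frac{kN}{dT}.$$
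For large $C_*$, Lemma S.1 shows that the test errs on $\Omega$ with probability at most $2N^{-3k}$. At most $N^{2k}$ classes lie at distance $k$ from the true one, and $\mathbb P(\Omega)\to1$. The true class therefore wins every comparison with high probability.

*Orientation.* It remains to choose between $A$ and $B=A'$. Proposition 4.1 gives $k_*\gtrsim Nd$, so $G=\Gamma^A-\Gamma^{A'}$ satisfies $\|G\|_F^2\gtrsim N/d^2\to\infty$. The two possible means of $\langle G,S\rangle$ differ by $\|G\|_F^2$, and its variance is $O(\|G\|_F^2/T)$. By Chebyshev's inequality, choosing the nearer mean succeeds with high probability.

**Case 2: $T>N$.** Here $2T\ge C_*d^3\log N$, and we compare individual graphs. Put $n=\lceil k_*+k/d\rceil$.

A permutation $\Pi$ attaining $k_*$ satisfies $\|B-B\Pi\|_F^2\le4k$, and each column that it moves contributes order $d$ to the left side. It therefore moves $O(k/d)$ columns. Given $A$, the graph $B$ is determined by $\Pi$ and $k_*$ altered entries. Hence at most $N^{C_2n}$ graphs $B$ have a given value of $n$, for a constant $C_2$.

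Set $x=(C_2+1)n\log N$. With $F$ the true graph, take
$$\Omega=\mathcal T=\{\|X\|\le C\sqrt T,\ \|S-\Gamma^F\|\le C\sqrt{N/T}\}.$$
By (2.5) and a union bound, it suffices to find, for each pair, a test that errs on $\Omega$ with probability at most $2e^{-x}$. For $X$ and $Y$ as in Lemma S.1, the sample covariances differ by $O(\sqrt{x/T})$ in Frobenius norm.

Let $G=\Gamma^A-\Gamma^B$. If $\|G\|_F^2\ge C_3x/T$ for a large constant $C_3$, then Lemma S.1 shows that the midpoint test based on $\langle G,S\rangle$ suffices.

Suppose instead that $\|G\|_F^2<C_3x/T$. If $k_*\ge k/d$, Proposition 4.1 would give $\|G\|_F^2\gtrsim n/d^3\gtrsim C_*x/T$, which is impossible for large $C_*$. So $k_*<k/d$. Then $\Pi\ne I$, so $k\gtrsim d$ and
$$x\lesssim(k/d)\log N\lesssim N\log N.$$
Moreover $\langle A,B'\rangle\le k_*+C_0N=O(N)$, so Proposition 4.2 applies.

We use the midpoint test based on $W(S-\Gamma^A)$. Under $F\in\{A,B\}$, its mean differs from $\mu_F$ by at most $\|U\|\|V\|\|G\|_F^2\lesssim k\log N/T$. On $\Omega$ we have $\|S-\Gamma^A\|\lesssim\sqrt{N\log N/T}$. Lemma S.1 therefore applies with
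$$\kappa\lesssim\|U\|_F\|V\|\sqrt{N\log N/T}\,\sqrt{x/T}\lesssim k\sqrt N\log N/T.$$
Both errors are $o\{kN/(dT)\}$, because $d\le N^{1/2-\varepsilon}$. ∎

### S1.5 Proof of Proposition 5.2

By (2.3), the rows and columns of $\Lambda_h$ have norm $O(r^{|h|}d^{-1/2})$. Up to a term not involving $X$, the log-density is
$$\ell=-\tfrac12X_1'\Gamma^{-1}X_1-\tfrac12\sum_{t=2}^T\|X_t-\Phi X_{t-1}\|^2.$$
Differentiating the Lyapunov equation gives $\dot\Gamma-\Phi\dot\Gamma\Phi'=e_i(\Gamma_1e_j)'+(\Gamma_1e_j)e_i'$, so
$$\|\dot\Gamma\|_F\lesssim d^{-1/2}. \tag{S.5}$$

The score has mean zero and equals $f+q_0$, where $f=x_i'Lx_j$ and
$$q_0=-\sum_{t<T}(\Phi X_t)_iX_{j,t}+\tfrac12X_1'\Gamma^{-1}\dot\Gamma\Gamma^{-1}X_1+\text{constant}.$$
By (2.1), $[f]_p\lesssim\sqrt{pT}+p$ and $[q_0]_p\lesssim\sqrt{pT/d}+p$. This settles the case $T\le N/d$, in which $T_{\rm eff}=T$.

Assume now that $T>N/d$, and put $\tau=(N+T)/d$. Then $\tau\asymp T_{\rm eff}$ and $p\le N/d$. It remains to show that $[\mathbb E(f\mid S)]_p\lesssim\sqrt{p\tau}$.

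**Step 1: rotations of time.** We apply Stein's integration by parts along a vector field that preserves $S$. Let $y=L'x_i$ and $K=x_jy'-yx_j'$. Since $K$ is skew-symmetric, $XX'$ has zero derivative along the field $X\mapsto XK$.

Row $a$ of this field is $(x_a'x_j)y-(x_a'y)x_j$. Its divergence with respect to $x_a$ equals

- zero, if $a\notin\{i,j\}$;
- $-(T-1)f$, if $a=j$;
- $-x_j'Lx_i$, if $a=i$, where we use $\operatorname{tr}L=0$.

Integrating by parts against smooth, compactly supported functions of $S$ gives
$$(T-1)\,\mathbb E(f\mid S)=\mathbb E\big\{\langle XK,\nabla\ell\rangle-x_j'Lx_i\ \big|\ S\big\}. \tag{S.6}$$
Here
$$\nabla\ell=-(I+\Phi'\Phi)X+\Phi XL'+\Phi'XL+(I-\Gamma^{-1})Xe_1e_1'+\Phi'\Phi Xe_Te_T'.$$
The first term is orthogonal to $XK$, since $X'(I+\Phi'\Phi)X$ is symmetric. Hence $\langle XK,\nabla\ell\rangle$ is a signed sum of eight terms of the form
$$q=y_1'X'MXy_2,\qquad M\in\{\Phi,\ \Phi',\ I-\Gamma^{-1},\ \Phi'\Phi\},$$
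where $y_1$ and $y_2$ are images of $x_i$ or $x_j$ under fixed contractions. Also $[x_j'Lx_i]_p\lesssim\sqrt{pT}$. By (S.6) and Jensen's inequality, it suffices to prove
$$[q]_p\lesssim T\sqrt{p\tau}. \tag{S.7}$$

**Step 2: proof of (S.7).** Each $M$ has norm at most one, rows and columns of norm $O(d^{-1/2})$, and trace $O(N/d)$. For $M=I-\Gamma^{-1}=\Gamma^{-1}\Lambda_0$, the trace bound follows from $0\preceq M\preceq\Phi\Gamma\Phi'$. Thus $\|M\|_F^2\lesssim N/d$, and (2.4) gives
$$\|\mathbb EX'MX\|\le|\operatorname{tr}M|+\sum_h\|M\|_F\|\Lambda_h\|_F\lesssim N/d.$$

Let $z=(x_i;x_j)\in\mathbb R^{2T}$ and $(\alpha_i;\alpha_j)=\operatorname{cov}(z)^{-1}z$. Gaussian regression gives $X=\bar X+\tilde X$, where
$$\bar X=\sum_{a\in\{i,j\}}\sum_h\Gamma_he_a(L_h\alpha_a)'$$
and $\tilde X$ is independent of $z$, with bounded covariance. Since $\|M\Gamma_he_a\|\lesssim r^{|h|}d^{-1/2}$, and likewise for $M'$, we have $\|M\bar X\|+\|M'\bar X\|\lesssim\|z\|d^{-1/2}$.

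Condition on $z$. The part of $q$ that is linear in $\tilde X$ has standard deviation $O(\|z\|^3d^{-1/2})$. By (2.1), the quadratic part has fluctuation $O(\|z\|^2\sqrt{pN/d})$. The $L^{3p}$ norm of $\|z\|$ is $O(\sqrt T)$, so
$$\|q-\mathbb E(q\mid z)\|_{L^p}\lesssim T\sqrt{pT/d}+T\sqrt{pN/d}\lesssim T\sqrt{p\tau}.$$

It remains to control
$$\mathbb E(q\mid z)=y_1'\bar X'M\bar Xy_2+y_1'\,\mathbb E(\tilde X'M\tilde X)\,y_2.$$
The matrix $\bar X'M\bar X$ is a linear combination of the matrices $(L_h\alpha_a)(L_{h'}\alpha_{a'})'$. Its coefficients $e_a'\Gamma_h'M\Gamma_{h'}e_{a'}$ have absolute sum $O(d^{-1/2})$. The first term is therefore a combination, with these coefficients, of products of two quadratic forms in $z$. Each form has mean $O(T)$ and $L^{2p}$ fluctuation $O(\sqrt{pT})$. So the first term has fluctuation $O(T\sqrt{pT/d})$.

The same expansion gives $\|\mathbb E\bar X'M\bar X\|\lesssim1$, and hence $\|\mathbb E\tilde X'M\tilde X\|\lesssim N/d$. By (2.1), the second term has fluctuation $O\{(N/d)\sqrt{pT}\}$. This is $O(T\sqrt{pN/d})$ because $N/d<T$, and (S.7) follows. ∎

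### S1.6 Proof of Theorem 5.1(b) and (c)

Fix $i\ne j$, and let $A^0$ be $A$ with entry $(i,j)$ set to zero. Then $A^0$ is independent of $A_{ij}$, and $\mathbb P(A^0\notin\mathcal G)=o(1)$ uniformly in $(i,j)$. For $A^0\in\mathcal G$ and $\theta\in[0,1]$, the matrix $\Phi_\theta=w(A^0+\theta e_ie_j')$ satisfies the hypotheses of Proposition 5.2.

Let $\psi(\theta)$ be the probability that $\hat A_{ij}=1$ under $\Phi_\theta$, and take $p=\frac14\log_2N$. Hölder's inequality, used as in Barankin (1949), gives
$$|\psi'(\theta)|\le w\,\psi(\theta)^{1-1/p}\,\|\mathbb E(\dot\ell\mid S)\|_{L^p}.$$
Integrating over $\theta$ and taking $c_*$ small, we obtain
$$\psi(1)^{1/p}\le\psi(0)^{1/p}+Cw\big(\sqrt{T_{\rm eff}/p}+1\big)\le\psi(0)^{1/p}+\tfrac14.$$
Hence $\psi(1)\le N^{1/4}\psi(0)+N^{-1/4}$. Averaging over $A^0$ gives
$$\mathbb P(\hat A_{ij}=A_{ij}=1)\lesssim\frac dN\big\{N^{1/4}\,\mathbb P(\hat A_{ij}=1)+o(1)\big\}.$$
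Summing over pairs and adding the diagonal,
$$\mathbb E\langle\hat A,A\rangle\le N+O(N^{1/4}d^2)+o(Nd)=o(Nd).$$

For independent columns, (S.5) and (2.1) show that the score itself has $L^p$ norm $O(\sqrt{pT/d}+p)$. The same argument, with $T/d$ in place of $T_{\rm eff}$, proves (c). ∎

### S1.7 Proof of Theorem 5.3(a)

Since $N/d\gg d^2\log N$, Theorem 5.1(a) covers all $T\ge C_*d^2\log N$. We may thus assume that $T\asymp d^2\log N$. Then $T^2=o(Nd\log N)$ and $wT\asymp\sqrt{T\log N}$. Choose $\delta\to0$ so slowly that
$$\delta\ge(\log N)^{-1/4},\qquad T^2\log(3/\delta)=o(\delta^2Nd\log N).$$

Fix a set $J$ of $\lfloor\delta N\rfloor$ vertices, let $X_J$ denote the corresponding rows, and put $m=\lfloor\beta\delta^2Nd/8\rfloor$. With high probability, the following hold:

- $A\in\mathcal G$;
- every row and column of $A$ has at most $2\delta d/\beta$ ones in $J$;
- $A$ has at least $6m$ off-diagonal ones in $J\times J$.

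Condition on such an $A$. By (2.3) and (G1), $\sum_{l\in J}(\Lambda_h)_{il}\lesssim\delta r^{|h|}$ for every $i$. Combined with the entrywise bound in Proposition 3.3, this gives
$$\|\operatorname{cov}(\operatorname{vec}X_J)\|\le1+O(\delta),\qquad\|\operatorname{cov}(x_i,\operatorname{vec}X_J)\|\lesssim\sqrt{\delta/d}\quad(i\notin J). \tag{S.8}$$
For $i\ne j$ and a fixed $H$ with $\|H\|\le1$, equations (2.4) and (3.1) give
$$\mathbb Ex_i'Hx_j=wA_{ij}\langle H,L\rangle+wA_{ji}\langle H,L'\rangle+O(wTd^{-1/2}). \tag{S.9}$$

**Step 1: locating the lag operator.** Call a set of off-diagonal pairs in $J\times J$ *thin* if it has at most $2\delta d/\beta$ members in each row and column. Call $H$ *admissible* if $\|H\|\le1$ and $x_i'Hx_j\ge(1-\delta)wT$ on some thin set of $4m$ pairs.

By (S.9) and Chebyshev's inequality, an edge violates this inequality for $H=L$ with probability $O\{1/(\delta^2\log N)\}=o(1)$. So $L$ is admissible with high probability. We claim that, with high probability and uniformly over admissible $H$,
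$$\min\{\|H-L\|_F^2,\ \|H-L'\|_F^2\}=o(T). \tag{S.10}$$

For a thin set $\mathcal F$ of $m$ pairs, consider $q(\mathcal F,H)=\sum_{(i,j)\in\mathcal F}x_i'Hx_j$. By (S.8), its matrix as a quadratic form in standard Gaussians has Frobenius norm at most $(1+o(1))\sqrt{mT}$ and operator norm $O(\delta d)$.

The ball $\{\|H\|\le1\}$ has a $\delta$-net of size at most $(3/\delta)^{T^2}=N^{o(m)}$. Since $q-\mathbb Eq$ is linear in $H$, passing from the net to the ball costs a factor $(1-\delta)^{-1}$. There are at most $\binom{N^2}m\le N^m$ choices of $\mathcal F$. Thus (2.1) gives, simultaneously for all $\mathcal F$ and $H$,
$$|q-\mathbb Eq|\le(2+o(1))\,m\sqrt{T\log N}\le0.6\,mwT, \tag{S.11}$$
where we used $w\sqrt T\ge(2+\sqrt2)\sqrt{\log N}$. Only $2^{O(m)}$ of the sets $\mathcal F$ consist of edges of $A$, or of edges of $A'$. For these, the same argument gives $|q-\mathbb Eq|=o(mwT)$.

Now let $H$ be admissible. At most $C_0N=o(m)$ of its $4m$ pairs have $A_{ij}=A_{ji}=1$. So $m$ of them share one of the patterns $(A_{ij},A_{ji})=(0,0)$, $(1,0)$ or $(0,1)$. The first pattern contradicts (S.9) and (S.11). The second gives $\langle H,L\rangle\ge(1-o(1))T$, and hence
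$$\|H-L\|_F^2\le2T-2\langle H,L\rangle=o(T).$$
The third gives the same conclusion for $L'$. This proves (S.10).

**Step 2: computing from $S$.** Since $T\le|J|$, the matrix $X_J$ has rank $T$ almost surely. From $S_{JJ}$, choose $Z\in\mathbb R^{|J|\times T}$ with $ZZ'=TS_{JJ}$. Then $Z=X_JO$ for an orthogonal matrix $O$ that is a function of $X_J$. Moreover
$$XO=TS_{:,J}Z(Z'Z)^{-1}$$
is a function of $S$. Choose a matrix $H_0$ that is admissible for the rows of $Z$, and put $\hat H=OH_0O'$. Then $\hat H$ is admissible and is a function of $X_J$, while $X\hat HX'$ is a function of $S$.

**Step 3: transfer to the other series.** Suppose that $\hat H$ is nearer to $L$ than to $L'$. The other case is the same, with $A'$ in place of $A$. Put $\Delta=\hat H-L$, so that $\|\Delta\|\le2$ and $\|\Delta\|_F=o(\sqrt T)$.

For $i\notin J$, write $x_i=\bar x_i+\tilde x_i$, where $\bar x_i=\mathbb E(x_i\mid X_J)$. By (S.8), $\|\operatorname{cov}(\bar x_i)\|\lesssim\delta/d$. Hence $\max_i\|\bar x_i\|^2\lesssim\delta T/d$ with high probability, and $\|\mathbb E\tilde x_i\tilde x_j'\|\lesssim1/d$ for $i\ne j$.

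The residuals $\tilde x_i$ are independent of $X_J$, and so of $\Delta$. Conditioning on $X_J$, and using Gaussian tails and (2.1), we obtain simultaneously for all distinct $i,j\notin J$
$$\begin{aligned}|\bar x_i'\Delta\bar x_j|&\lesssim\delta T/d,\\ |\bar x_i'\Delta\tilde x_j|+|\tilde x_i'\Delta\bar x_j|&\lesssim\sqrt{T\log N/d},\\ |\tilde x_i'\Delta\tilde x_j|&\lesssim\|\Delta\|_F\big(\sqrt T/d+\sqrt{\log N}\big)+\log N.\end{aligned}$$
Each bound is $o(wT)$. Therefore $x_i'\hat Hx_j=x_i'Lx_j+o(wT)$, uniformly over these pairs.

**Step 4: thresholding.** The covariance of $(x_i;x_j)$ has norm $1+O(1/d)$, and the symmetric matrix of the form $x_i'Lx_j$ has Frobenius norm at most $\sqrt{T/2}$. Apply (2.1) and (S.9) to the at most $N^2$ non-edges and the $O(Nd)$ edges. With high probability,
$$\begin{aligned}x_i'Lx_j&\le(1+o(1))s_0\sqrt T&&\text{on all non-edges},\\ x_i'Lx_j&\ge wT-(1+o(1))s_1\sqrt T&&\text{on all off-diagonal edges}.\end{aligned}$$
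Since $w\sqrt T\ge\sqrt{1+\eta}\,(s_0+s_1)$, thresholding $x_i'\hat Hx_j$ at $wTs_0/(s_0+s_1)$ returns the restriction of $A$, or of $A'$, to the complement of $J$.

Repeat the construction with three disjoint sets $J$. Every pair of vertices avoids at least one of them. Outside their union, $A$ has order $Nd$ edges and only $O(N)$ reciprocated ones, so it is not symmetric there. The three outputs can therefore be aligned uniquely, and together they determine $\{A,A'\}$. The orientation test of Section S1.4 then selects $A$. ∎

### S1.8 Proof of Theorem 5.3(b)

A trajectory can be truncated, so we may take $T=\lfloor(1-\eta)T^*\rfloor$. Condition on $A\in\mathcal G$. For $e=(i,j)$ with $i\ne j$, put
$$Z_e=(T-1)^{-1/2}\sum_{t=2}^T\epsilon_{i,t}X_{j,t-1}.$$
These are centred Gaussian quadratic forms with operator norm $O(T^{-1/2})$, and $\operatorname{cov}(Z_{ij},Z_{i'j'})=\mathbb 1\{i=i'\}\Gamma_{jj'}$. The entries of $\Gamma-I$ are $O(1/d)$, and $d\ge\log^2N$. So (2.2) gives, uniformly for $e\ne e'$ and $|a|,|a'|\lesssim\sqrt{\log N}$,
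$$\log\mathbb E\exp(aZ_e+a'Z_{e'})=\tfrac12(a^2+a'^2)+o(1). \tag{S.12}$$

Let $\mathcal E$ be a set of at least $N$ pairs. Fix $\gamma\in(0,1/4)$, and put
$$\lambda^2=2(1-2\gamma)\log|\mathcal E|,\qquad M_e=e^{\lambda Z_e-\lambda^2/2}\,\mathbb 1\{|Z_e-\lambda|\le\gamma\lambda\}.$$
Chernoff's bound, using (S.12) at $a=(1\pm\gamma)\lambda$, gives $\mathbb EM_e=1+o(1)$. Also $\mathbb EM_eM_{e'}\le1+o(1)$ for $e\ne e'$, and
$$\mathbb EM_e^2\lesssim e^{(1/2+\gamma)\lambda^2}=o(|\mathcal E|).$$
By Chebyshev's inequality, $\sum_eM_e>0$ with high probability. Letting $\gamma$ decrease to zero shows that $\max_{\mathcal E}Z_e\ge(1-o(1))\sqrt{2\log|\mathcal E|}$. The same holds for $-Z_e$. With high probability, there are thus a non-edge $e$ and an edge $e'$ with
$$Z_e\ge(1-o(1))s_0,\qquad Z_{e'}\le-(1-o(1))s_1.$$

Adding or deleting the edge $(i,j)$ changes the log-likelihood by
$$\pm w\sqrt{T-1}\,Z_{ij}-\tfrac12w^2\sum_{t<T}X_{j,t}^2,$$
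plus the change in the log-density of $X_1$. Since $\Gamma$ changes by $O(1/d)$ in Frobenius norm, (2.1) shows that the latter is $o(1)$ for all pairs simultaneously. It also shows that $\sum_{t<T}X_{j,t}^2=(1+o(1))T$ for all $j$.

The log prior ratios for adding $e$ and for deleting $e'$ sum to $O(1)$. The two log posterior ratios, each taken relative to $A$, therefore have sum at least
$$w\sqrt T\,\big\{(1-o(1))(s_0+s_1)-(1+o(1))\,w\sqrt T\big\}-O(1)\longrightarrow\infty.$$
At least one of them diverges, so the posterior probability $\pi(A\mid X)$ of the true graph tends to zero in probability. For any estimator $\hat A$,
$$\mathbb P(\hat A=A)^2\le\mathbb E\,\pi(\hat A\mid X)^2\le\mathbb E\sum_B\pi(B\mid X)^2=\mathbb E\,\pi(A\mid X)\longrightarrow0.\qquad∎$$
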